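\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A short proof of the minimax rate for Functional Principal Components from noisy discretized data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ random curves of smoothness $\alpha\in(0,1]$ are recorded with noise on a common grid of $p$ points. Belhakem, Picard, Rivoirard and Roche showed that the minimax rate for their principal components is $p^{-2\alpha}+n^{-1}$. We give a short, self-contained proof. Both terms of the lower bound come from one pair of Gaussian processes, and telling these apart reduces to finding the sign of a single correlation coefficient. The upper bounds, in expectation and in probability, follow by convexity from bounds on real random variables. The argument covers every eigenfunction and also gives the dependence on the spectral gap $\Delta$: the minimax risk is of order $\min\{1,\Delta^{-2}(p^{-2\alpha}+n^{-1})\}$.
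\end{abstract}

\section{Introduction}

Functional Principal Component Analysis (fPCA) summarizes a sample of curves by the leading eigenfunctions of their covariance operator. When whole curves are available, these eigenfunctions can be estimated at the parametric rate \citep{DPR82,Bosq}. When only noisy point values are available, the rate depends on the design. Random designs are studied by \citet{Hall} and \citet{YY}. This paper concerns a fixed grid of $p$ points shared by $n$ curves, the design studied for the mean function by \citet{CY11}.

For this design, \citet{BPRR} established the rate $p^{-2\alpha}+n^{-1}$. Their Theorem~1 is the lower bound. Their Corollary~1, deduced from their Theorems~2 and~3, shows that histograms attain it. The lower bound rests on two constructions. The term $n^{-1}$ comes from rotating two eigenfunctions, and the Kullback--Leibler divergence between the resulting singular Gaussian laws on $\R^p$ is evaluated through trigonometric sums. The term $p^{-2\alpha}$ comes from Assouad's lemma, applied to $2^p$ sums of bump functions. The upper bound in probability combines the vector-valued martingale inequality of \citet{JN} with an exponential moment bound of \citet{BX15}.

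Two later papers are closest to ours. \citet{BoPRR} treat all orders of smoothness and all eigenfunctions, and prove that smoothness without a spectral gap does not allow uniform consistency. Their lower bound is again the sum of two separate bounds. \citet{HW} work in the supremum norm. They simplify the discretization term by using only two hypotheses that agree on the grid, and they need a different construction for the sampling term.

Here we prove the lower bound from a single pair of processes. A cosine of frequency $p-1$ is orthogonal to the constants but equals $1$ at every grid point. It can therefore hide from the data part of a rotation of two eigenfunctions. The remaining part changes only the sign of the correlation between two Gaussian variables, and one explicit integral over $\R^2$ finishes the proof. The argument uses no hypercube, bump function, trigonometric sum or $p\times p$ covariance matrix. It is the same for all $n\geq1$, $p\geq1$ and all noise levels. For the upper bounds, we write the squared Frobenius error as a convex combination of squares of standardized real sums. Jensen's inequality then takes the place of vector-valued concentration. Apart from the spectral theorem and elementary inequalities, the only result quoted is Weyl's inequality.

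Several ingredients are borrowed. The rotation is that of \citet{BPRR}. Perturbations invisible on the grid appear in \citet{CY11}, \citet{BPRR} and, in two-point form, \citet{HW}. The reduction to two hypotheses through the Hellinger affinity is Le Cam's \citep[see][Chapter~2]{Tsy}. The perturbation inequality is Bosq's, the scalar exponential bound is Bernstein's, and the hyperbolic cosine of a Hilbert norm was used by \citet{PS}. What we add is the pair of processes in Appendix~\ref{app:lower}, which merges the two lower bounds, and the reduction to real variables in Appendix~\ref{app:upper}.

\medskip\noindent
\textbf{Notations:} The norm and scalar product of $\mathbb L^2=\mathbb L^2([0,1])$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\opn{\cdot}$ is the operator norm. The latter is at most the Frobenius norm of the matrix of the operator in an orthonormal basis, and at most the supremum norm of its kernel. For a real random variable, $\|X\|_{\psi_2}=\sup_{q\geq1}q^{-1/2}(E|X|^q)^{1/q}$. This is at most $1$ if $X$ is standard normal.

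\section{Functional PCA on a fixed grid}

\subsection{Setting}

The data are
\[
Y_i(t_h)=Z_i(t_h)+\varepsilon_{i,h},\qquad i=1,\ldots,n,\quad h=0,\ldots,p-1,
\]
with $t_h=h/(p-1)$, and $t_0=0$ if $p=1$. The $Z_i$ are independent copies of a centered process $Z$ with continuous paths and law $P_Z$. We assume that $E\|Z\|^2$ and the $E\{Z(t_h)^2\}$ are finite. The errors $\varepsilon_{i,h}$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, with $\sigma\geq0$, and independent of the $Z_i$.

Let $K(s,t)=E\{Z(s)Z(t)\}$, and let $\Gamma$ be the integral operator with kernel $K$. Its eigenvalues are $\mu_1^*\geq\mu_2^*\geq\cdots\geq0$, with orthonormal eigenfunctions $\eta_1^*,\eta_2^*,\ldots$ We fix $d\geq1$ and assume that the gap
\[
\Delta_d=\min(\mu_{d-1}^*-\mu_d^*,\ \mu_d^*-\mu_{d+1}^*),\qquad \mu_0^*=+\infty,
\]
is positive. Then $\eta_d^*$ is determined up to sign, so we use the loss
\[
\ell(f,g)=\min(\|f-g\|,\|f+g\|).
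\]
It satisfies the triangle inequality. The quantity $\ell(\widehat\eta,\eta_d^*)$ is the one written $\|\widehat\eta-\eta^*_{\pm,d}\|$ by \citet{BPRR}.

\subsection{The projection estimator}

Given an orthonormal system $(\phi_\lambda)_{\lambda\in\Lambda_D}$ of $D$ functions, \citet{BPRR} set
\[
\widetilde y_{i,\lambda}=\frac1p\sum_{h=0}^{p-1}Y_i(t_h)\phi_\lambda(t_h),\qquad
\widetilde Y_i=\sum_{\lambda\in\Lambda_D}\widetilde y_{i,\lambda}\phi_\lambda,\qquad
\widehat\Gamma_\phi=\frac1n\sum_{i=1}^n\langle\,\cdot\,,\widetilde Y_i\rangle\widetilde Y_i .
\]
The estimator $\widehat\eta_{\phi,d}$ is a unit eigenfunction of $\widehat\Gamma_\phi$ for its $d$-th largest eigenvalue $\widehat\mu_d$. We split $\widetilde y_{i,\lambda}=\widetilde z_{i,\lambda}+\widetilde\varepsilon_{i,\lambda}$ into its signal and noise parts, whose variances are $s_\lambda^2$ and $\sigma_\lambda^2$.

\section{Minimax rates for the eigenfunctions}

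\subsection{Smoothness classes}

For $\alpha\in(0,1]$ and $L>0$, the class $\mathcal R_\alpha(L)$ consists of the laws $P_Z$ such that
\[
E[\{Z(t)-Z(s)\}^2]\leq L|t-s|^{2\alpha},\qquad s,t\in[0,1].
\]
For such a law, $\|K\|_\infty=\sup_tK(t,t)\leq2E\|Z\|^2+2L$. The Cauchy--Schwarz inequality, applied in each variable, gives
\begin{equation}\label{eq:holder}
|K(s,t)-K(s',t')|\leq(L\|K\|_\infty)^{1/2}\big(|s-s'|^\alpha+|t-t'|^\alpha\big).
\end{equation}
The constants in the upper bounds of \citet{BPRR} depend on $\|K\|_\infty$ and $\Delta_d$. To match these bounds, a lower bound must hold with both quantities under control. We therefore work with the subclass
\[
\mathcal R_{\alpha,d}(L,M,\Delta)=\{P_Z\in\mathcal R_\alpha(L):\ \|K\|_\infty\leq M,\ \Delta_d\geq\Delta\}.
\]

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $d\geq1$, $\alpha\in(0,1]$ and $L,M>0$. There is $\Delta_0>0$, depending only on $d$, $L$ and $M$, such that for all $\Delta\in(0,\Delta_0]$, $n\geq1$, $p\geq1$ and $\sigma\geq0$,
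\[
\inf_{\widehat\eta}\ \sup_{P_Z\in\mathcal R_{\alpha,d}(L,M,\Delta)}E\{\ell^2(\widehat\eta,\eta_d^*)\}\geq\frac3{32}\min\Big\{1,\ \frac{\Delta_0^2}{\Delta^2}\big(p^{-2\alpha}+n^{-1}\big)\Big\}.
\]
The infimum is over all measurable $\mathbb L^2$-valued functions of the data. The supremum may be restricted to Gaussian processes for which $\Gamma$ has distinct nonzero eigenvalues and any prescribed rank $r\geq d+1$, finite or infinite.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Take $d=1$ and $\Delta=\Delta_0$. Since $\ell(f,g)\leq\|f-g\|$ and $p^{-2\alpha}+n^{-1}\leq2$, we obtain
\[
\inf_{\widehat\eta_1}\ \sup_{P_Z\in\mathcal R_\alpha(L)}E(\|\widehat\eta_1-\eta_1^*\|^2)\geq\frac3{64}\big(p^{-2\alpha}+n^{-1}\big).
\]
This is Theorem~1 of \citet{BPRR}, with an absolute constant. The gap $\Delta_0$ does not depend on $n$ or $p$, and $\ell$ ignores signs. The bound is thus due neither to a vanishing gap nor to the sign ambiguity.

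\subsection{Upper bounds for a general system}

Let $\mathbf Z=\{Z(t_0),\ldots,Z(t_{p-1})\}^T$. We use the two moment conditions of \citet{BPRR}. Gaussian processes satisfy them with $C_1=3$ and $C_2=1$.

\begin{assumption}\label{ass:4}
For some $C_1>0$ and all $v\in\R^p$, $E\{(v^T\mathbf Z)^4\}\leq C_1[E\{(v^T\mathbf Z)^2\}]^2$.
\end{assumption}

\begin{assumption}\label{ass:sg}
For some $C_2>0$ and all $v\in\R^p$, $\|v^T\mathbf Z\|_{\psi_2}^2\leq C_2E\{(v^T\mathbf Z)^2\}$.
\end{assumption}

The bounds involve a gap factor, a bias and a total variance:
\[
b_d=\frac8{\Delta_d^2},\qquad B_\phi=\opn{E\widehat\Gamma_\phi-\Gamma},\qquad T_\phi=\sum_{\lambda\in\Lambda_D}(s_\lambda^2+\sigma_\lambda^2).
\]

\begin{theorem}\label{thm:exp}
Under Assumption~\ref{ass:4},
\[
E\{\ell^2(\widehat\eta_{\phi,d},\eta_d^*)\}\leq b_d\Big\{B_\phi+\max(C_1,3)^{1/2}\,\frac{T_\phi}{\sqrt n}\Big\}^2.
\]
\end{theorem}

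\begin{theorem}\label{thm:prob}
Under Assumption~\ref{ass:sg}, for every $\gamma>0$, with probability larger than $1-2\exp\{-\min(\gamma^2/8,\gamma\sqrt n/4)\}$,
\[
\ell^2(\widehat\eta_{\phi,d},\eta_d^*)\leq b_d\Big\{B_\phi+2e(C_2+1)\gamma\,\frac{T_\phi}{\sqrt n}\Big\}^2.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}.

\begin{remark}
These statements imply Theorems~2 and~3 of \citet{BPRR}. Let $\Pi_D$ be the orthogonal projection onto the span of the $\phi_\lambda$. In this system, the matrix of $E\widehat\Gamma_\phi$ is the sum of the covariance matrices of $(\widetilde z_{1,\lambda})_\lambda$ and $(\widetilde\varepsilon_{1,\lambda})_\lambda$. Their quantities $A_p^{(K)}$ and $A_p^{(\sigma)}$ are the squared Frobenius distances from these two matrices to those of $\Pi_D\Gamma\Pi_D$ and $\sigma^2\Pi_D/p$. Hence
\[
B_\phi\leq\opn{\Pi_D\Gamma\Pi_D-\Gamma}+(A_p^{(K)})^{1/2}+(A_p^{(\sigma)})^{1/2}+\sigma^2/p .
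\]
Their five-term bounds follow from $(\sum_{k=1}^5x_k)^2\leq5\sum_{k=1}^5x_k^2$.
\end{remark}

\subsection{The case of histograms}

The histogram system is $\phi_\lambda=D^{1/2}\mathbf 1_{I_\lambda}$, $\lambda=0,\ldots,D-1$, where $I_\lambda=(\lambda/D,(\lambda+1)/D]$. The point $0$ is included in $I_0$.

\begin{proposition}\label{prop:histo}
If $P_Z\in\mathcal R_\alpha(L)$ and $D$ divides $p$, then
\[
B_\phi\leq2(L\|K\|_\infty)^{1/2}D^{-\alpha}+\frac{\sigma^2}p,\qquad T_\phi\leq\|K\|_\infty+\frac{\sigma^2D}p .
\]
\end{proposition}

Insert these bounds in Theorem~\ref{thm:exp}, and in Theorem~\ref{thm:prob} with $\gamma=(8\beta\log n)^{1/2}$. Using $(x+y+z)^2\leq3(x^2+y^2+z^2)$, we obtain Corollary~1 of \citet{BPRR} with explicit constants.

\begin{corollary}\label{cor:histo}
Let $P_Z\in\mathcal R_\alpha(L)$ and $D=p$, and put $T=\|K\|_\infty+\sigma^2$. Under Assumption~\ref{ass:4},
\[
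E\{\ell^2(\widehat\eta_{\phi,d},\eta_d^*)\}\leq3b_d\Big\{\frac{4L\|K\|_\infty}{p^{2\alpha}}+\frac{\sigma^4}{p^2}+\frac{\max(C_1,3)T^2}n\Big\}.
\]
Under Assumption~\ref{ass:sg}, if $\beta>0$ and $n\geq\max(2,2\beta\log n)$, then with probability larger than $1-2n^{-\beta}$,
\[
\ell^2(\widehat\eta_{\phi,d},\eta_d^*)\leq3b_d\Big\{\frac{4L\|K\|_\infty}{p^{2\alpha}}+\frac{\sigma^4}{p^2}+\frac{32e^2(C_2+1)^2T^2\beta\log n}n\Big\}.
\]
\end{corollary}

Now $p^{-2}\leq p^{-2\alpha}$, the loss $\ell^2$ is at most $2$ on unit vectors, and the processes of Theorem~\ref{thm:lower} are Gaussian. The two bounds therefore match.

\begin{corollary}\label{cor:minimax}
Fix $C_1\geq3$ and let $0<\Delta\leq\Delta_0$. Over the laws in $\mathcal R_{\alpha,d}(L,M,\Delta)$ that satisfy Assumption~\ref{ass:4}, the minimax risk for $\eta_d^*$ under the loss $\ell^2$ lies between two positive multiples of
\[
\min\big\{1,\ \Delta^{-2}(p^{-2\alpha}+n^{-1})\big\}.
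\]
The multiples depend only on $d$, $L$, $M$, $\sigma$ and $C_1$. The histogram estimator with $D=p$ attains this rate.
\end{corollary}

\section{Conclusion and perspectives}

The two terms of the minimax rate have the same origin. Each is an amount of covariance between two principal directions that the data cannot detect: $p^{-\alpha}$ because of aliasing, and $n^{-1/2}$ because of sampling. Their sum, divided by the gap, is the angle by which the eigenfunctions can be turned unnoticed.

This also shows that the factor $b_d$ is needed in front of both terms, which answers, for fixed $d$, the question of \citet{BPRR} on the effect of small gaps. The lower bound of \citet{BoPRR}, stated over a different class, displays a spectral factor in the sampling term only. We do not know of an earlier proof that the discretization term carries one as well. As $\Delta\to0$, Theorem~\ref{thm:lower} gives, for $\mathcal R_\alpha(L)$, the inconsistency that they identified. We have not tracked the dependence of the constants on $d$, nor treated $\alpha>1$ or the supremum norm. For these questions, see \citet{BoPRR} and \citet{HW}.

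\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The two processes}

Let $\theta\in(0,1/2]$, which will be a rescaled gap, and put
\[
\delta=\tfrac12\min\{1,\ (p^{-\alpha}+n^{-1/2})/\theta\}.
\]
We can write $\theta\delta=a+b$ with $0\leq a\leq p^{-\alpha}/2$ and $0\leq b\leq n^{-1/2}/2$. Note that $\delta\leq1/2$ and $a\leq1/4$.

Let $m=\max(p-1,1)$, $\chi(t)=\cos(2\pi mt)$ and $e_j(t)=\sqrt2\sin(2\pi jt)$. The functions $1,\chi,e_1,e_2,\ldots$ are orthogonal, and $\chi(t_h)=1$ for every $h$. For $\tau=\pm1$, define
\[
f_\tau=e_1+\tau(\delta-a\chi),\qquad g_\tau=1-\tau\delta e_1,\qquad
X_\tau=\xi_1f_\tau+\sqrt{1-\theta}\,\xi_0g_\tau+W,
\]
where $\xi_0,\xi_1,\ldots$ are independent standard normal variables. The term $W$ serves only to fix the index $d$ and the rank $r$, and it vanishes if $d=1$ and $r=2$:
\[
W=\sum_{2\leq j<r}\sqrt{\nu_j}\,\xi_je_j,\qquad \nu_j=j\ \text{ if }j\leq d,\qquad\nu_j=4^{-j}\ \text{ if }j>d.
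\]
This series converges uniformly almost surely, so $X_\tau$ is a centered Gaussian process with continuous paths.

\paragraph{Eigenfunctions.}
Since $\langle f_\tau,g_\tau\rangle=\tau\delta-\tau\delta=0$, the functions $f_\tau,g_\tau,e_2,e_3,\ldots$ are orthogonal. They are therefore eigenfunctions of the covariance operator of $X_\tau$. With $x=\delta^2+a^2/2\leq1/3$, the eigenvalues of $f_\tau$ and $g_\tau$ are
\[
1+x\qquad\text{and}\qquad(1-\theta)(1+\delta^2)\in[1/2,\ 1+x-\theta].
\]
The other nonzero eigenvalues are the $\nu_j$. Of these, $d-1$ are at least $2$ and the rest are below $1/2$. So there are $r$ nonzero eigenvalues, all distinct, the $d$-th gap is at least $\theta$, and the $d$-th eigenfunction is $\eta_\tau=f_\tau/\sqrt{1+x}$. As $\|f_1-f_{-1}\|^2=4x$ and $\|f_1+f_{-1}\|^2=4$,
\begin{equation}\label{eq:sep}
\ell^2(\eta_1,\eta_{-1})=\frac{4x}{1+x}\geq3\delta^2 .
\end{equation}

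\paragraph{Smoothness.}
For $s,t\in[0,1]$, we have $|e_j(t)-e_j(s)|\leq2\sqrt2\pi j|t-s|^\alpha$ and
\[
a|\chi(t)-\chi(s)|\leq2\pi a\min(1,m|t-s|)\leq2\pi am^\alpha|t-s|^\alpha\leq\pi|t-s|^\alpha .
\]
Since $\sum_jj^2\nu_j<\infty$, there is a constant $A$, depending only on $d$, such that $E\{X_\tau(t)^2\}\leq A$ and $E[\{X_\tau(t)-X_\tau(s)\}^2]\leq A|t-s|^{2\alpha}$. Set
\[
\Delta_0=\frac{\min(L,M)}{2A},\qquad\theta=\frac\Delta{2\Delta_0},\qquad Z_\tau=\sqrt{2\Delta_0}\,X_\tau .
\]
Then the laws of $Z_1$ and $Z_{-1}$ both belong to $\mathcal R_{\alpha,d}(L,M,\Delta)$, and their $d$-th eigenfunctions are $\eta_1$ and $\eta_{-1}$.

\subsection{End of the proof}

Because $\chi=1$ on the grid, $X_\tau(t_h)=Ue_1(t_h)+V+W(t_h)$, where
\[
U=\xi_1-\tau\delta\sqrt{1-\theta}\,\xi_0,\qquad V=\tau(\delta-a)\xi_1+\sqrt{1-\theta}\,\xi_0 .
\]
The variances $\Var U\geq1$ and $\Var V\geq1/2$ do not depend on $\tau$, and
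\[
\Cov(U,V)=\tau\{\delta-a-(1-\theta)\delta\}=\tau b .
\]
Thus $(U,V)$ has correlation $\tau\rho$, with $\rho^2\leq2b^2\leq1/(2n)$. After standardization, its density is
\[
\varphi_\tau(u,v)=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big\{-\frac{u^2+v^2-2\tau\rho uv}{2(1-\rho^2)}\Big\}.
\]
The cross terms cancel in $\sqrt{\varphi_1\varphi_{-1}}$, so $\iint\sqrt{\varphi_1\varphi_{-1}}=\sqrt{1-\rho^2}$.

Under both hypotheses, the data are the same function of the $n$ standardized pairs and of $N=(W_i,\varepsilon_{i,h})_{i,h}$. Moreover, $N$ is independent of the pairs, and its law does not depend on $\tau$. Let $q_\tau$ be the joint density of the pairs and $N$, with respect to the product of Lebesgue measure and the law of $N$. Then
\[
\Big(\int\sqrt{q_1q_{-1}}\Big)^2=(1-\rho^2)^n\geq1-n\rho^2\geq\frac12 .
\]
Let $\widehat\eta$ be any estimator, and let $R_\tau=\int\ell^2(\widehat\eta,\eta_\tau)q_\tau$ be its risk when $Z=Z_\tau$. By the triangle and Cauchy--Schwarz inequalities,
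\[
\ell(\eta_1,\eta_{-1})\int\sqrt{q_1q_{-1}}\leq\sum_{\tau=\pm1}\int\ell(\widehat\eta,\eta_\tau)\sqrt{q_\tau}\sqrt{q_{-\tau}}\leq\sqrt{R_1}+\sqrt{R_{-1}} .
\]
Together with \eqref{eq:sep}, this gives $\max(R_1,R_{-1})\geq3\delta^2/8$. Since $1/\theta\geq\Delta_0/\Delta$, the definition of $\delta$ yields the theorem. \qed

\section{Proof of the upper bounds}\label{app:upper}

\subsection{Reduction to real random variables}

We first reprove the inequality of \citet[Lemma~4.3]{Bosq}. Weyl's inequality states that the $d$-th largest eigenvalues of two positive semidefinite compact operators differ by at most the operator norm of their difference \citep[Lemma~4.2]{Bosq}. Write $\widehat\eta=\widehat\eta_{\phi,d}$ and $c=\langle\widehat\eta,\eta_d^*\rangle$. On the orthogonal complement of $\eta_d^*$, the spectrum of $\Gamma$ is at distance at least $\Delta_d$ from $\mu_d^*$. Therefore
\[
\Delta_d\sqrt{1-c^2}\leq\|(\Gamma-\mu_d^*)\widehat\eta\|\leq\|(\Gamma-\widehat\Gamma_\phi)\widehat\eta\|+|\widehat\mu_d-\mu_d^*|\leq2\opn{\widehat\Gamma_\phi-\Gamma}.
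\]
Since $\ell^2(\widehat\eta,\eta_d^*)=2(1-|c|)\leq2(1-c^2)$, we get $\ell^2(\widehat\eta,\eta_d^*)\leq b_d\opn{\widehat\Gamma_\phi-\Gamma}^2$.

Next let $v_\lambda=s_\lambda^2+\sigma_\lambda^2$. If $v_\lambda=0$, then $\widetilde y_{i,\lambda}=0$ almost surely, and we discard this index. Put
\[
x_{i,\lambda}=\frac{\widetilde y_{i,\lambda}}{\sqrt{v_\lambda}},\qquad
S_{\lambda\lambda'}=\sum_{i=1}^n\{x_{i,\lambda}x_{i,\lambda'}-E(x_{i,\lambda}x_{i,\lambda'})\},\qquad
S^2=\sum_{\lambda,\lambda'}\frac{v_\lambda v_{\lambda'}}{T_\phi^2}S_{\lambda\lambda'}^2,
\]
with $S\geq0$. The weights $v_\lambda v_{\lambda'}/T_\phi^2$ sum to $1$, so $S^2$ is a convex combination of the $S_{\lambda\lambda'}^2$. (If no index remains, then $S=0$ and the probabilistic bounds below are trivial.) The matrix of $\widehat\Gamma_\phi-E\widehat\Gamma_\phi$ has entries $\sqrt{v_\lambda v_{\lambda'}}\,S_{\lambda\lambda'}/n$, so its Frobenius norm is $T_\phi S/n$. Hence
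\begin{equation}\label{eq:red}
\ell^2(\widehat\eta_{\phi,d},\eta_d^*)\leq b_d\,(B_\phi+T_\phi S/n)^2 .
\end{equation}
It remains to bound $S$. We use that $\widetilde z_{1,\lambda}$ is a linear form in $\mathbf Z$, and that $\widetilde\varepsilon_{1,\lambda}$ is an independent centered Gaussian variable.

\subsection{Proof of Theorem~\ref{thm:exp}}

By Assumption~\ref{ass:4},
\[
E(\widetilde y_{1,\lambda}^{\,4})\leq C_1s_\lambda^4+6s_\lambda^2\sigma_\lambda^2+3\sigma_\lambda^4\leq\max(C_1,3)v_\lambda^2 .
\]
So $E(S_{\lambda\lambda'}^2)\leq nE(x_{1,\lambda}^2x_{1,\lambda'}^2)\leq n\max(C_1,3)$ by the Cauchy--Schwarz inequality. The same bound holds for $E(S^2)$. Apply Minkowski's inequality in \eqref{eq:red}. \qed

\subsection{Proof of Theorem~\ref{thm:prob}}

By Assumption~\ref{ass:sg}, $\|x_{1,\lambda}\|_{\psi_2}\leq(\sqrt{C_2}\,s_\lambda+\sigma_\lambda)/\sqrt{v_\lambda}\leq\sqrt{C_2+1}$. Let $\omega=2e(C_2+1)$ and $Q=x_{1,\lambda}x_{1,\lambda'}/\omega$. The Cauchy--Schwarz inequality gives $E|Q|^k\leq(k/e)^k\leq k!$ for all $k\geq1$. So for $|u|\leq1/2$,
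\[
E(e^{uQ})\leq1+uE(Q)+\sum_{k\geq2}|u|^k\leq\exp\{uE(Q)+2u^2\}.
\]
By independence, $E\cosh(uS_{\lambda\lambda'}/\omega)\leq e^{2nu^2}$. The function $y\mapsto\cosh\sqrt y=\sum_ky^k/(2k)!$ is convex on $[0,\infty)$, so Jensen's inequality gives $E\cosh(uS/\omega)\leq e^{2nu^2}$ as well. Take $u=\min\{\gamma/(4\sqrt n),1/2\}$, so that $2nu^2\leq u\gamma\sqrt n/2$. By Markov's inequality,
\[
P(S\geq\omega\gamma\sqrt n)\leq\frac{e^{2nu^2}}{\cosh(u\gamma\sqrt n)}<2e^{-u\gamma\sqrt n/2}=2\exp\{-\min(\gamma^2/8,\gamma\sqrt n/4)\}.
\]
The theorem follows from \eqref{eq:red}. \qed

\subsection{Proof of Proposition~\ref{prop:histo}}

We have $t_0=0$, and $h/p<t_h\leq(h+1)/p$ for $h\geq1$, so each bin contains $p/D$ grid points. On $I_\lambda$, the function $\widetilde Y_i$ is thus the average of the observations made in $I_\lambda$. The $\widetilde\varepsilon_{1,\lambda}$ are independent with variance $\sigma^2/p$. Therefore $E\widehat\Gamma_\phi-\sigma^2\Pi_D/p$ is the integral operator whose kernel, on $I_\lambda\times I_{\lambda'}$, is the average of the values $K(t_h,t_{h'})$ with $t_h\in I_\lambda$ and $t_{h'}\in I_{\lambda'}$. By \eqref{eq:holder}, this kernel differs from $K$ by at most $2(L\|K\|_\infty)^{1/2}D^{-\alpha}$ everywhere, which proves the bound on $B_\phi$. Finally, $s_\lambda^2\leq\|K\|_\infty/D$ and $\sigma_\lambda^2=\sigma^2/p$, which proves the bound on $T_\phi$. \qed

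\end{document}
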